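# SGD Learns a Linear Classifier in Neural Networks with Linear Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a wide neural network trained on linearly separable data become a linear classifier? Experiments with small initialization suggest that it does, but existing proofs need specially structured data or assumptions on the trajectory. We remove these assumptions for two-layer Leaky ReLU networks of any width, trained by SGD on the cross-entropy loss. For almost every linearly separable training set and every target loss, a small enough initialization makes the network collapse to a single neuron, which then reaches the target. The decision boundary is therefore approximately linear, and we identify it as the solution of an SVM with unequal class margins. If the inputs are slightly perturbed at each step, collapse holds for every linearly separable training set and takes polynomial time. As a consequence, the test error from $n$ examples in dimension $d$ is $O(d\log n/n)$, regardless of the width and the margin.

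## 1. Introduction

An overparameterized network can fit its training set in many ways, and we would like to know which one training selects. The simplest case is that of labels given by a halfspace, a "linear teacher". Sarussi et al. (2021) observed that a two-layer Leaky ReLU network with small initialization then learns an almost linear decision boundary. They explained this by the clustering of its neurons. They proved clustering under an assumption on the whole late trajectory, and left an end-to-end analysis open. Later work gave such analyses for special kinds of data. For general data, two questions remain:

- **The Clustering Question**: Does training actually bring the neurons together and produce a linear boundary? How long does this take?
- **The Inductive Bias Question**: Which linear classifier is found, and does it generalize as well as a linear model would?

We answer them for SGD applied to both layers and run to any prescribed loss.

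**The Clustering Question**: We prove two theorems, both for any width and with no assumption on the trajectory.

**(1)** For almost every linearly separable training set with $n>d$, plain SGD from a small Gaussian initialization collapses the network to *one* neuron before the loss starts to fall. The network stays collapsed until the target loss is reached (Theorem 6.1).

**(2)** Suppose that each sampled input is perturbed within a ball of arbitrarily small radius $\tau$, and that each neuron starts with an output weight at least twice as large as its input weights. Then collapse holds for *every* linearly separable training set. The number of steps is polynomial in all parameters, including $1/\tau$ (Theorem 6.2).

Both results come from the randomness of SGD. All neurons see the same samples, so two neurons that come close are likely to stay close. If they never come close, the logarithm of their norm ratio spreads out like a random walk, and one of them becomes negligible. This argument needs no information about the directions that the neurons take, which is why it applies to arbitrary separable data.

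**The Inductive Bias Question**: As the target loss decreases, the normal of the boundary approaches a hard-margin SVM solution that asks for margin $1$ on one class and $1/\alpha$ on the other. Here $\alpha$ is the slope of the Leaky ReLU (Theorem 6.3). The test error is $O(d\log n/n)$ for any input distribution (Theorem 5.2). Up to the logarithm, no algorithm for learning halfspaces has a better worst-case rate (Ehrenfeucht et al., 1989).

In all these results the target loss is fixed first, and the initialization is then taken small enough. We do not determine the limit $t\to\infty$ at a fixed initialization.

## 2. Related Work

Brutzkus et al. (2018) showed that SGD fits linearly separable data with a Leaky ReLU network of any width, for the hinge loss and a frozen output layer. Their test error bound is of order $1/(\gamma^2n)$ for margin $\gamma$, up to logarithms. Frei et al. (2021) treated online SGD with label noise. Neither work describes the decision boundary. Sarussi et al. (2021) proved convergence for the cross-entropy loss, again with a frozen output layer. Building on Lyu and Li (2020) and Ji and Telgarsky (2020), they also showed that gradient flow reaches a linear boundary if neurons of the same sign eventually agree on all training points. We derive clustering from the algorithm instead.

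The closest work is that of Lyu et al. (2021), who train both layers by gradient flow. They prove convergence to a linear classifier when the data is symmetric under $x\mapsto-x$ and a non-branching assumption holds. For a restricted family of asymmetric datasets, they also find the one-neuron solution that appears in Theorem 6.3. Other analyses cover orthogonally separable data (Phuong and Lampert, 2021; Min et al., 2024) and nearly orthogonal data (Frei et al., 2023; Kou et al., 2023). These works reach the limit $t\to\infty$, which we do not, but they restrict the geometry of the sample.

For general data, small initialization aligns neurons with extrema of a correlation function (Maennel et al., 2018; Boursier and Flammarion, 2025). For a smoothed ReLU, Tsoy and Konstantinov (2024) show that neurons at the global extrema dominate until the weights reach a small constant size. There may be several such extrema, and the rates depend on the data. Theorem 6.2 gives a single survivor even when extrema are tied, with a rate that involves no gap between them.

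Chen et al. (2023) and Sato et al. (2020) study the local attraction of SGD to networks with identical neurons. Liang et al. (2026) bound the effective width in a mean-field model with weight decay and parameter noise, by a quantity that grows with the sample. We analyze the discrete algorithm from its initialization, without regularization.

Our proofs borrow three classical ideas: contraction of the Hilbert metric on an invariant cone (Birkhoff, 1957), extraction of a fair coin from a random increment (Mineka, 1973), and Diophantine bounds for words in generic matrices (Kaloshin and Rodnianski, 2001).

## 3. Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean norm, or the operator norm for a linear map, and $\hat v=v/\|v\|$.

**Data:** The training set is $S=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ with $d\ge2$ and $\|x_i\|\le1/2$. There are a unit vector $w^*$ and a number $\gamma>0$ such that $y_i\,w^*\cdot x_i\ge2\gamma$ for all $i$. In particular, $\gamma\le1/4$.

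**Network Architecture:** The network has $k$ neurons $\theta_j=(a_j,w_j)\in\mathbb R\times\mathbb R^d$, collected in a vector $\Theta$. It computes
$$N_\Theta(x)=\sum_{j=1}^k a_j\,\sigma(w_j\cdot x),\qquad \sigma(z)=\max\{z,\alpha z\},\quad 0<\alpha<1 .$$
We set $\sigma'(0)=\alpha$ and call $\sigma'(w_j\cdot x)$ the *slope* of neuron $j$ on $x$.

**Training Loss:** Fix $\tau\in[0,\gamma]$. A *sample* is a pair $(x,y)=(x_i+\zeta,y_i)$, where $i$ is uniform and $\zeta$ is uniform in the ball of radius $\tau$. Every sample satisfies $\|x\|\le1$ and $y\,w^*\cdot x\ge\gamma$. The loss is
$$L(\Theta)=\mathbb E\,\ell(yN_\Theta(x)),\qquad \ell(q)=\log(1+e^{-q}).$$
For $\tau=0$ this is the usual empirical loss.

**Optimization Algorithm:** We run SGD on both layers, with one independent sample per step and a constant step size
$$0<\eta\le\alpha^2\gamma^2/200 .$$
Let $g(q)=1/(1+e^q)$, and let $g_t=g(yN_{\Theta_t}(x))$ for the sample of step $t$. The update of each neuron is
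$$\theta\leftarrow A(\xi)\theta,\qquad A(\xi)(a,w)=(a+\xi\cdot w,\;w+a\xi),\qquad \xi=\eta\, g_t\,\sigma'(w\cdot x)\,yx. \tag{1}$$
Note that $\xi\cdot w^*\ge\gamma\|\xi\|$ and $\alpha\gamma\eta g_t\le\|\xi\|\le\eta g_t$.

## 4. Risk Convergence

For a neuron with $a\ne0$, write $u=w/a$ and $b=|w\cdot w^*|$. The update (1) sends $u$ to $F_\xi(u)=(u+\xi)/(1+u\cdot\xi)$. Define
$$U=\Big\{u:\ u\cdot w^*>\tfrac\gamma2,\ \ \|u\|^2<1+\tfrac12(u\cdot w^*)^2\Big\},\qquad K=\{a(1,u):a>0,\ u\in U\}.$$
The set $U$ is convex and lies in the ball of radius $\sqrt2$. Let $\rho$ be its Hilbert metric (Appendix A), and write $\pm K=K\cup(-K)$. Linear separability makes these two cones invariant under every update.

**Lemma 4.1.** *Suppose that $\xi\cdot w^*\ge\gamma\|\xi\|$ and $\|\xi\|\le\eta$. Then:*

1. *$A(\xi)K\subset K$, and $F_\xi(U)$ is at distance at least $\gamma^2\|\xi\|/9$ from the boundary of $U$.*
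2. *$F_\xi$ contracts $\rho$ by the factor $e^{-\gamma^2\|\xi\|/30}$.*
3. *On $\pm K$, the update multiplies $b$ by a factor in $[e^{\gamma\|\xi\|/2},2]$ and $|a|$ by a factor in $[e^{-2\|\xi\|},e^{2\|\xi\|}]$.*

Once one neuron in $\pm K$ is not too small, the loss falls quickly.

**Theorem 4.2.** *Let $t_*$ be a stopping time at which $\|\Theta\|\le1$ and some neuron in $\pm K$ has $|a|\ge r$. There is $C$, polynomial in $1/\alpha,1/\gamma,1/\eta,1/r$, such that for every $T\ge3$,*
$$\sum_{t=t_*}^{t_*+T-1}g_t\le C\log T,\qquad \|\Theta_t\|^2\le C\log^2T\quad(t_*\le t\le t_*+T).$$
*With conditional probability at least $1-\delta$, the average of $L(\Theta_t)$ over $t_*\le t<t_*+T$ is at most $C\log^3T/(\delta T)$.*

The proof is a multiplicative form of the perceptron argument of Brutzkus et al. (2018). The quantity $b$ grows exponentially in $\sum g_t$, and the norm of the network cannot keep up unless this sum is small.

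## 5. Weight Clustering and Linear Separation

**Definition 5.1.** A network is *$\varepsilon$-collapsed onto neuron $j$* if there is $B\ge|a_j|\|w_j\|>0$ such that
$$\big|N_\Theta(x)-\operatorname{sign}(a_j)\,B\,\sigma(\hat w_j\cdot x)\big|\le\varepsilon B\|x\|\qquad\text{for all }x .$$
We call $\hat u_j=\operatorname{sign}(a_j)\hat w_j$ its *normal*.

Since $|\sigma(z)|\ge\alpha|z|$, such a network is a linear classifier outside a thin wedge:
$$\operatorname{sign}N_\Theta(x)=\operatorname{sign}(\hat u_j\cdot x)\quad\text{whenever}\quad|\hat u_j\cdot x|>\varepsilon\|x\|/\alpha. \tag{2}$$
This is the notion of approximate linearity used by Sarussi et al. (2021). The next lemma is the one-cluster analogue of their criterion for it.

**Lemma 5.1.** *Suppose that all neurons lie in $\pm K$, and let $\kappa\le1$. Suppose that each neuron $l$ either has $|a_l|\le\kappa|a_j|$, or lies in the same cone as neuron $j$ and has $\|u_l-u_j\|\le\kappa$. Then the network is $(6k\kappa/\gamma)$-collapsed onto $j$.*

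Collapsed networks generalize like halfspaces.

**Theorem 5.2.** *Let $S$ be drawn i.i.d. from any distribution with $\|x\|\le1/2$. With probability at least $1-\delta$, every network that has $L(\Theta)\le1/(10n)$ and is $\varepsilon$-collapsed with $0<\varepsilon\le\alpha/(3\|\Theta\|^2)$ has test error*
$$O\Big(\frac{d\log n+\log(1/\delta)}n\Big).$$

The implied constant is absolute. In the results below, the margin and the width therefore affect how long one must train, but not how many examples are needed.

## 6. Convergence to Clustered Solutions

Our two main theorems have the same conclusion.

**Definition 6.1.** A run of SGD has an *$(\varepsilon,T,C)$ linear window* starting at time $t_*$ if:

1. $\|\Theta_t\|\le1/2$ for all $t\le t_*$.
2. For some $j$, the network is $\varepsilon$-collapsed onto $j$ at all times $t_*\le t\le t_*+T$.
3. At these times $\|\Theta_t\|^2\le C\log^2T$, and $\frac1T\sum_{t=t_*}^{t_*+T-1}L(\Theta_t)\le C\log^3T/T$.

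By the first condition, the loss exceeds $1/2$ before the window. Hence, for any target loss between $C\log^3T/T$ and $1/2$, the first iterate that reaches the target lies in the window and satisfies (2). If the target is at most $1/(10n)$ and $\varepsilon\le\alpha/(3C\log^2T)$, then Theorem 5.2 applies to that iterate.

### 6.1 Plain SGD

**Theorem 6.1.** *Let $\tau=0$ and $n\ge d+1$. Suppose that $(x_1,\dots,x_n)$ lies outside a Lebesgue null set, which depends only on $\alpha$, $\eta$ and the labels. Let $\Theta_0=\beta\bar\Theta$, where $\bar\Theta$ has any distribution with a density. For every $\delta>0$ there is $C$ with the following property. For all $\varepsilon>0$, all $T\ge3$ and all sufficiently small $\beta>0$, SGD has an $(\varepsilon,T,C)$ linear window with probability at least $1-\delta$.*

We outline the proof. Near the origin, the neurons evolve separately under common samples. A long run of one example brings all neurons of a cone close together. They then contract exponentially, unless a training point falls between their hyperplanes. The difficulty is to rule this out when the only randomness is a choice among $n$ examples. We show that for generic data, every state has a short sequence of examples after which *no* continuation of a given length ends very near a hyperplane. The lengths of the runs then make the relative size of the two cones diffuse. Finally, analyticity in the initialization scale carries these facts into the nonlinear phase.

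### 6.2 A Polynomial Bound for Every Training Set

Theorem 6.1 waits for rare events and gives no useful bound on $\beta$. A small perturbation of the inputs removes both this defect and the null set.

**Theorem 6.2.** *Let $\tau>0$ and $\delta\in(0,1)$. There is $P$, bounded by a polynomial in $k,d,1/\gamma,1/\eta,1/\tau,1/\delta$ that depends only on $\alpha$, with the following property. Let $\varepsilon\in(0,1)$ and $T\ge3$. Take any initialization with $\|w_j\|\le|a_j|/2$ for all $j$ and*
$$0<\|\Theta_0\|\le\exp\big(-P\log^2(T/\varepsilon)\big).$$
*With probability at least $1-\delta$, SGD has an $(\varepsilon,T,P)$ linear window that starts at a time $t_*\le P\log(1/\|\Theta_0\|)$.*

At the largest permitted initialization, the network collapses within $P^2\log^2(T/\varepsilon)$ steps. This bound does not depend on $n$.

The key step is a controllability statement. Suppose that two neurons are not already close. Then one can modify eleven consecutive inputs so that the first neuron ends exactly where it would have, while the second is rescaled. Rescaling changes none of its later slopes, so the later dynamics cannot undo the change. Consequently the log-ratio of the two norms contains a sum of independent fair coins, and it is unlikely to be small when the network leaves the origin.

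### 6.3 The Limiting Classifier

For $\varsigma\in\{\pm1\}$, let $v^\varsigma$ be the solution of
$$\min_v\|v\|^2\quad\text{s.t.}\quad y\,v\cdot x\ge1\ \text{ if }y=\varsigma,\qquad y\,v\cdot x\ge1/\alpha\ \text{ if }y=-\varsigma. \tag{3}$$
The constraints range over all possible samples $(x,y)$. For $\tau=0$ these are just the training points.

**Theorem 6.3.** *Consider the setting of Theorem 6.1 or Theorem 6.2. For all $\delta,\varepsilon_1>0$ there is $\varepsilon_0>0$, independent of $T$ and of the initialization scale, such that the following holds when $\varepsilon\le\varepsilon_0$. With probability at least $1-2\delta$, the linear window exists and each of its iterates with $L(\Theta_t)\le\varepsilon_0$ satisfies*
$$\|\hat u_j-\hat v^{\varsigma}\|\le\varepsilon_1,\qquad\varsigma=\operatorname{sign}(a_j).$$

Thus, at any width, SGD selects one of two explicit linear classifiers. Their margins are unequal because the surviving neuron handles one class with slope $1$ and the other with slope $\alpha$.

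## 7. Conclusions

We showed that SGD with small initialization turns a two-layer Leaky ReLU network into a linear classifier on general linearly separable data. We identified this classifier and obtained the sample complexity of halfspaces.

Several questions remain. The window can be made arbitrarily long but is finite, and the negligible neurons may recover after it ends. The initialization in Theorem 6.2 is exponentially small, and we have not optimized the polynomial. Our argument also needs a trained output layer and no biases, so it does not cover the frozen model of Sarussi et al. (2021).

## References

Birkhoff, G. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Boursier, E. and Flammarion, N. Early alignment in two-layer networks training is a two-edged sword. *JMLR*, 2025.

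Brudnyi, Yu. and Ganzburg, M. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestija*, 1973.

Brutzkus, A., Globerson, A., Malach, E., and Shalev-Shwartz, S. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.

Chen, F., Kunin, D., Yamamura, A., and Ganguli, S. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

Du, S., Hu, W., and Lee, J. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

Frei, S., Cao, Y., and Gu, Q. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. *ICML*, 2021.

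Frei, S., Vardi, G., Bartlett, P., Srebro, N., and Hu, W. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.

Ji, Z. and Telgarsky, M. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

Kaloshin, V. and Rodnianski, I. Diophantine properties of elements of SO(3). *GAFA*, 2001.

Kou, Y., Chen, Z., and Gu, Q. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. *NeurIPS*, 2023.

Liang, S., Jacobs, T., and Montúfar, G. Implicit bias of SGD in multivariate ReLU networks: Effective width collapse. arXiv:2607.03613, 2026.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

Lyu, K., Li, Z., Wang, R., and Arora, S. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.

Maennel, H., Bousquet, O., and Gelly, S. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

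Min, H., Mallada, E., and Vidal, R. Early neuron alignment in two-layer ReLU networks with small initialization. *ICLR*, 2024.

Mineka, J. A criterion for tail events for sums of independent random variables. *Z. Wahrscheinlichkeitstheorie*, 1973.

Phuong, M. and Lampert, C. The inductive bias of ReLU networks on orthogonally separable data. *ICLR*, 2021.

Sarussi, R., Brutzkus, A., and Globerson, A. Towards understanding learning in neural networks with linear teachers. *ICML*, 2021.

Sato, Y., Tsutsui, D., and Fujiwara, A. Noise-induced degeneration in online learning. arXiv:2008.10498, 2020.

Tsoy, N. and Konstantinov, N. Simplicity bias of two-layer networks beyond linearly separable data. *ICML*, 2024.

Weyl, H. *The Classical Groups*. Princeton, 1939.

# Supplementary Material

## A. Definitions and Tools

**Hilbert metric.** On a bounded open convex set, $\rho(u,u')$ is the integral of $1/r_++1/r_-$ along the segment $[u,u']$. Here $r_\pm$ are the distances from the moving point to the boundary, in the two directions along the line. Projective bijections between such sets preserve this metric. Since $U$ has diameter less than $3$, we have $\|u-u'\|\le\rho(u,u')$. If both points are at distance at least $h$ from the boundary, then $\rho(u,u')\le2\|u-u'\|/h$.

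**Remez inequality** (Brudnyi and Ganzburg, 1973). Let $p$ be a polynomial of degree at most $q$, let $\mathcal B\subset\mathbb R^D$ be a convex body, and let $E\subset\mathcal B$ have positive volume. Then
$$\sup_{\mathcal B}|p|\le\big(4D\,\mathrm{vol}(\mathcal B)/\mathrm{vol}(E)\big)^q\sup_E|p|.$$

**Łojasiewicz inequality** (Bochnak et al., 1998). Let $f,h$ be continuous semialgebraic functions on a compact semialgebraic set. If $h$ vanishes wherever $f$ does, then $|f|\ge c|h|^C$ for some $c,C>0$.

**The linearized process** is (1) with $g_t$ replaced by $1/2$. Its neurons do not interact, and multiplying a neuron by a positive number multiplies its whole future by that number. Put $\mu=\alpha\gamma^3\eta/60$. By Lemma 4.1, a linearized step has three effects on $\pm K$:

- it leaves $u$ at distance at least $\mu$ from the boundary of $U$;
- it multiplies $b$ by at least $e^{\mu}$;
- it contracts $\rho$ by the factor $e^{-\mu}$ between neurons that use the same slope.

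**Coordinates.** For a unit vector $e$, let $\theta^\pm=a\pm w\cdot e$, and let $w_\perp$ be the part of $w$ orthogonal to $e$. Then
$$A(ce):\ (\theta^+,\theta^-,w_\perp)\mapsto\big((1+c)\theta^+,\,(1-c)\theta^-,\,w_\perp\big). \tag{4}$$

## B. Proofs for Section 4

**Proof of Lemma 4.1.** Let $u\in U$, $s=u\cdot w^*$ and $D=1+u\cdot\xi\in[0.99,1.01]$. First,
$$F_\xi(u)\cdot w^*-\frac\gamma2=\frac{s-\gamma/2+\xi\cdot w^*-\gamma\, u\cdot\xi/2}{D}\ge\frac{\gamma\|\xi\|}4 .$$
Second, let $f(u)=1+s^2/2-\|u\|^2$. Then
$$D^2f(F_\xi(u))=f(u)+(u\cdot\xi)^2+s\,\xi\cdot w^*+\tfrac12(\xi\cdot w^*)^2-\|\xi\|^2\ge\tfrac12\gamma^2\|\xi\|-\|\xi\|^2,$$
so $f(F_\xi(u))\ge\gamma^2\|\xi\|/3$. Since $\|\nabla f\|\le3$ on $U$, part 1 follows.

Let $h=\gamma^2\|\xi\|/9$. The map $F_\xi$ is an isometry from $U$ onto $F_\xi(U)$, each with its own Hilbert metric. Passing from $F_\xi(U)$ to $U$ increases both distances $r_\pm$ by at least $h$, hence by a factor of at least $1+h/3\ge e^{\gamma^2\|\xi\|/30}$. This gives part 2.

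The factors in part 3 are $1+\xi\cdot w^*/s$ and $D$, and we have $\gamma/2<s<\sqrt2$. ∎

**Proof of Theorem 4.2.** Let $G$ be the sum of $g_t$ over the $T$ steps. Put $X_t=\|\Theta_t\|^2$, $q_t=yN_{\Theta_t}(x)$ and $\lambda=\alpha\gamma^2\eta/2\ge100\eta^2$. Expanding (1) gives
$$X_{t+1}\le(1+\eta^2g_t)X_t+4\eta g_tq_t .$$
Considering the cases $q\le\log T$ and $q>\log T$ shows that $q\,g(q)\le(g(q)+1/T)\log T$. Hence, throughout the window,
$$X_t\le2(G+1)e^{\eta^2G}\log T\le(4/\lambda)\,e^{\lambda G}\log T .$$
By Lemma 4.1, $X_{t_*+T}\ge b^2\ge(\gamma r/2)^2e^{2\lambda G}$. Therefore $e^{\lambda G}\le16\log T/(\lambda\gamma^2r^2)$, which proves the first two bounds.

Finally, $\ell(q)\le2g(q)(1+|q|)$ and $|q_t|\le X_t$. So the sum of the sampled losses is always at most $C\log^3T$. This sum has the same conditional expectation as $\sum L(\Theta_t)$, and Markov's inequality completes the proof. ∎

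## C. Proofs for Section 5

**Proof of Lemma 5.1.** A neuron with $\operatorname{sign}(a)=\varsigma$ computes $\varsigma a^2\sigma(\varsigma u\cdot x)$. Let $m$ be the sum of $a_l^2$ over the neurons of the second kind, which include $j$. The network differs from $\varsigma m\,\sigma(\varsigma u_j\cdot x)$ by at most $(m\kappa+\sqrt2k\kappa^2a_j^2)\|x\|\le3k\kappa m\|x\|$. Take $B=m\|u_j\|$, which is at least $\gamma m/2$ and at least $|a_j|\|w_j\|$. ∎

**Proof of Theorem 5.2.** Let $v$ be the normal of such a network, and fix $i$. The expected loss on example $i$ is at most $1/10$, and $\ell(1)>0.3$. So $y_iN_\Theta(x_i+\zeta)>1$ with probability greater than $1/2$. In particular, this inequality holds for some $\zeta$ with $y_i\,v\cdot\zeta\le0$.

Since $|N_\Theta(x)|\le\|\Theta\|^2\|x\|/2$, it follows that $\|\Theta\|^2>2$ and $\varepsilon<1/2$. Taking $x=\hat w_j$ in Definition 5.1 then gives $B\le\|\Theta\|^2$. Taking $x=x_i+\zeta$ gives
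$$y_i\,v\cdot x_i\ge y_i\,v\cdot(x_i+\zeta)\ge1/B-\varepsilon\ge2\varepsilon/\alpha .$$
So the set $\{(x,y):y\,v\cdot x\le\varepsilon\|x\|/\alpha\}$ contains no training point. By (2), it contains every error of the network.

These sets are homogeneous halfspaces in $(yx,\|x\|)$, so their VC dimension is at most $d+1$. For such a class, with probability $1-\delta$, every member that misses the sample has measure $O((d\log n+\log(1/\delta))/n)$ (Blumer et al., 1989). ∎

## D. Proof of Theorem 6.1

In this section, constants $c,C>0$ may depend on the data and on $k,\alpha,\gamma,\eta$, but not on $\beta$. Sections D.1 and D.2 concern the linearized process.

### D.1 Generic Training Sets

Put $z_i=\eta y_ix_i/2$ and $e_i=\hat z_i\in U$. A *test of length $L\ge0$* is a linear functional
$$\varphi(\theta)=(0,z_{i_0})\cdot A(s_Lz_{i_L})\cdots A(s_1z_{i_1})\,\theta,$$
with arbitrary indices and arbitrary slopes $s_l\in\{\alpha,1\}$. Up to a factor, it is a possible value of $w\cdot x$ after $L$ steps. Let $p_i=(\log(1+\|z_i\|),\log(1+\alpha\|z_i\|))$ if $y_i=1$, and swap the two entries if $y_i=-1$.

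**Lemma D.1.** *There is $m$ such that the following holds for almost every $(z_1,\dots,z_n)$ in the product of unit balls.*

1. *For every $L\ge m$ and every unit $\theta$, there is $i\le d+1$ such that all tests of length $L$ with $i_1=\dots=i_m=i$ satisfy $|\varphi(\theta)|\ge e^{-CL^2}$.*
2. *No test vanishes at $(1,e_1)$ or at $(1,e_2)$.*
3. *The vectors $(1,e_1),\dots,(1,e_{d+1})$ are linearly independent, and so are $p_1,p_2$.*

*Proof.* Fix reference unit vectors $z_i^\circ$ with positive coordinates, such that $(1,z_1^\circ),\dots,(1,z_{d+1}^\circ)$ are linearly independent. Since $A$ is symmetric, a test is represented by the vector $A(s_1z_{i_1})\cdots A(s_Lz_{i_L})(0,z_{i_0})$.

At the reference point, each matrix is entrywise at least the identity. So the vector $\psi$ obtained by omitting the first $m$ matrices is nonnegative, has norm at least $1$, and satisfies $\psi\cdot(1,z_i^\circ)\ge c\|\psi\|$. If $i_1=\dots=i_m=i$, then by (4) those $m$ matrices multiply this component by at least $(1+\alpha)^m$ and do not expand the others. For large $m$, the direction of the test is thus as close to that of $(1,z_i^\circ)$ as we wish, uniformly over tests. Fix $m$ so that any $d+1$ such tests, one for each $i\le d+1$, have determinant at least $c$ in absolute value at the reference point.

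For tests of length $L$, this determinant is a polynomial in $(z_1,\dots,z_n)$ of degree at most $(d+1)(L+1)$. By the Remez inequality, its absolute value is below $ce^{-C_1L^2}$ on a set of relative volume at most
$$4nd\,\exp\Big(-\frac{C_1L^2}{(d+1)(L+1)}\Big).$$
There are at most $(n(2n)^L)^{d+1}$ determinants. For large $C_1$ the total volume is summable in $L$. By the Borel–Cantelli lemma, almost every training set violates only finitely many of these bounds. Almost everywhere, none of the determinants vanishes, so all of them are at least $e^{-CL^2}$ in absolute value.

The rows have norm at most $2^L$, so the smallest singular values obey a bound of the same form. If every $i$ had a test smaller than this at $\theta$, those $d+1$ tests would contradict the bound, after enlarging $C$. This proves part 1.

For part 2, $\varphi(1,e_1)$ is real-analytic on the connected set $\{z_1\ne0\}$ and positive at the reference point. The same holds for $e_2$. The two determinants in part 3 are also nonzero real-analytic functions. ∎

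**Lemma D.2.** *Let $s$ be a stopping time, $\theta$ a nonzero neuron, $L\ge1$ and $L'\ge0$. With conditional probability at least $1-Ce^{-cL}$, every test of length $L'$ satisfies*
$$|\varphi(\theta_{s+L})|\ge e^{-C(L+L')^2}\|\theta_{s+L}\|.$$

*Proof.* Split the $L$ steps into $\lfloor L/m\rfloor$ blocks of length $m$ and a remainder. At the start of a block, apply Lemma D.1 to the current neuron, with length equal to $L'$ plus the number of remaining steps. This selects an index $i$. With probability $n^{-m}$, the block consists of copies of example $i$. The bound then holds whatever happens afterwards, since the norm at most doubles in a step. ∎

### D.2 Collapse of the Linearized Process

**Entering the cones.** By Lemma D.1, every $\theta$ has $|a+w\cdot e_i|\ge c\|\theta\|$ for some $i\le d+1$. By (4), a run of $L$ copies of example $i$ then gives $\|u-e_i\|\le Ce^{-cL}$ for large $L$. Since $e_i\in U$, a run of fixed length takes the neuron into $\pm K$. The entry time therefore has a geometric tail, uniformly over nonzero initial neurons.

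Fix $T_0$ such that all neurons lie in $\pm K$ at time $T_0$ with probability $1-\delta$. We work on this event, and from now on constants may depend on $T_0$. On $\pm K$ the quantities $|a|$, $b$ and $\|\theta\|$ are comparable. Hence $R_t=\|\Theta_t\|$ satisfies
$$c\,e^{\mu L}\le R_{t+L}/R_t\le2^L\qquad\text{for all }t,L\ge0. \tag{5}$$

**Merging within a cone.** Let $\mathcal B_i(\varrho)$ be the set of neurons with $\|u-e_i\|\le\varrho$, for small $\varrho$. For $u\in U$, the part of $u$ orthogonal to $w^*$ has norm less than $1$, so $1+u\cdot e_i\ge\gamma^2/2$. Thus there is $L_0(\varrho)$ such that any run of at least $L_0$ copies of example $i$ maps all of $\pm K$ into $\mathcal B_i(\varrho)$.

**Lemma D.3.** *Let $i\in\{1,2\}$. The following holds outside an event whose probability $\pi(\varrho)$ tends to $0$ with $\varrho$. Every neuron started in $\mathcal B_i(\varrho)$ always uses the same slope as the reference neuron started at $\pm(1,e_i)$ in its cone. Moreover, their values of $\log|a_t/a_0|$ differ by at most $C\varrho$ for all $t$.*

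*Proof.* Apply Lemma D.2 to a reference neuron over the last $\lceil t^{1/3}\rceil$ steps before time $t$. By Borel–Cantelli, almost surely $\min_l|u_t\cdot z_l|\ge e^{-Ct^{2/3}}$ for all large $t$. By Lemma D.1 this minimum is never zero. Hence $\inf_{t,l}e^{\mu t}|u_t\cdot z_l|>0$ almost surely.

As long as the slopes have agreed, the other neuron has $\|u_t'-u_t\|\le C\varrho e^{-\mu t}$. If the infimum exceeds $C\varrho$, the slopes therefore agree forever. Summing these distances over $t$ gives the last claim. ∎

Arbitrarily long runs occur almost surely. So there is an almost surely finite time $T_1>T_0$ after which neurons in the same cone always use the same slope. This time does not depend on $\beta$.

**One cone wins.** Let $r$ be a small power of $1/2$, and let $t_*$ be the first time at which $R_t\ge r$. Note that $t_*\to\infty$ as $\beta\to0$.

**Lemma D.4.** *For every $M$, the probability that two neurons in opposite cones both have $|a|\ge e^{-M}r$ at time $t_*$ tends to $0$ as $\beta\to0$.*

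*Proof.* Fix neurons $\theta\in K$ and $\theta'\in-K$ at time $T_0$, and fix an integer $H$. Wait for $L_0(\varrho)$ consecutive copies of example 1, and let $X_1$ be the number of further copies that directly follow. Then do the same with example 2. Continue alternating until $X_1,\dots,X_{2H}$ are defined. For small $\beta$, this finishes before $t_*$ with probability close to $1$.

Deleting the extra copies gives a *reduced* sequence of examples. The $X_l$ are i.i.d. geometric and independent of the reduced sequence. The reduced sequence has the law of the original one conditioned on all $X_l=0$, an event of probability at least $4^{-H}$. So, except with probability $2H4^H\pi(\varrho)$, the conclusion of Lemma D.3 holds for the reduced sequence after each of its $2H$ runs. Choose $\varrho\le1/H$ to make this probability as small as desired.

Compare the actual process with the one driven by the reduced sequence. After each run, both lie in $\mathcal B_i(\varrho)$. On the common stretch that follows, their increments of $\log|a|$ differ by $O(\varrho)$. The $X_l$ extra copies of example $i$ add $X_lp_i+O(\varrho)$ to $(\log|a|,\log|a'|)$, because $u$ and $u'$ converge geometrically to $e_i$ during the run. Thus, after the last run, the actual value of this pair is within $O(1)$ of $\Gamma+Y$, where $\Gamma\subset\mathbb R^2$ is the reduced path and
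$$Y=p_1\sum_{l\text{ odd}}X_l+p_2\sum_{l\text{ even}}X_l .$$
The event in the lemma therefore forces $Y$ to lie within $O(M+1)$ of $(\log r,\log r)-\Gamma$.

Over $L$ steps, each coordinate of $\Gamma$ increases by between $\mu L-C$ and $CL$. So the difference $(D_1,D_2)$ of any two points of $\Gamma$ satisfies $|D_2|\le C|D_1|+C$. Now center $Y$ and divide by $\sqrt H$. Inside a fixed box, the set that $Y$ must hit meets $O(1/h)$ squares of a grid of side $h$, for all large $H$ and uniformly in $\Gamma$. The rescaled $Y$ is independent of $\Gamma$. It converges to a nondegenerate Gaussian, since $p_1$ and $p_2$ are linearly independent. Each square thus has probability $O(h^2)+o(1)$. Taking the box large, then $h$ small, then $H$ large proves the lemma. ∎

**Staying away from ties.**

**Lemma D.5.** *If $r$ is small enough, then for all small $\beta$, except with probability $\delta$,*
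$$|w_{j,t}\cdot z_i|\ge R_t\|\theta_{j,t}\|\qquad\text{for all }i,j\text{ and }t\le t_* . \tag{6}$$
*Moreover, for every $T$ there is $\kappa>0$ such that for all small $\beta$, except with probability $\delta$, all tests of length at most $T$ satisfy $|\varphi(\theta_{j,t_*})|\ge\kappa\|\theta_{j,t_*}\|$ for all $j$.*

*Proof.* Let $s(q)$ be the first time at which $R_t\ge2^{-q}$. Consider a time $t\le t_*$ with $2^{-q-1}\le R_t<2^{-q}$. Then $q\ge\log_2(1/r)-2$. Put $q'=q+\lceil q^{1/3}\rceil+2$.

Suppose first that $R_0<2^{-q'}$. By (5), $q^{1/3}\le t-s(q')\le Cq^{1/3}$. Apply Lemma D.2 at time $s(q')$ for every $L$ in this range. Except with probability $Ce^{-cq^{1/3}}$, we get $|w_{j,t}\cdot z_i|\ge e^{-Cq^{2/3}}\|\theta_{j,t}\|$ for all such $t$. For small $r$ this implies (6), and the failure probabilities sum over $q$ to less than $\delta/2$.

Suppose next that $R_0\ge2^{-q'}$. Then $t\le Cq^{1/3}$, and $q\to\infty$ as $\beta\to0$. The quantity $\inf_{t,i,j}e^{Ct^2}|w_{j,t}\cdot z_i|/\|\theta_{j,t}\|$ does not depend on $\beta$. It is almost surely positive, by Lemma D.2 at time $0$, Borel–Cantelli, and the fact that the initialization has a density. This gives (6) with probability tending to $1$.

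For the second claim, start from the time $s(\log_2(1/r)+L_1+1)$. It precedes $t_*$ by between $L_1$ and $CL_1$ steps. Lemma D.2 gives the claim with $\kappa=e^{-C(L_1+T)^2}$, except with probability $C(T+1)e^{-cL_1}$. Take $L_1$ large. ∎

### D.3 From the Linearized Process to SGD

It suffices to treat $\bar\Theta=\sqrt\chi\,\Theta'$, where $\Theta'$ is standard Gaussian and $\chi$ is independent and uniform on $[1,2]$. Indeed, any law with a density is absolutely continuous with respect to this one. Events of small enough probability under this law thus have probability at most $\delta$ under the other.

Let $\Theta_t(\chi)$ be the SGD iterate divided by $\sqrt\chi$. It starts at $\beta\Theta'$ and follows (1) with $g(\chi yN)$ in place of $g(yN)$. The linearized process is $\Theta_t=\Theta_t(0)$. We define $t_*$ through it, so $t_*$ is a stopping time that does not depend on $\chi$.

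**Up to time $t_*$.** Freeze all slopes at their values in the linearized process, and allow complex $\chi$ with $|\chi|\le3$. We claim that
$$\|\theta_{j,t}(\chi)-\theta_{j,t}\|\le CR_t^2\|\theta_{j,t}\|\qquad(t\le t_*). \tag{7}$$

Let $A_{s,t}$ be the product of the linearized update matrices of neuron $j$ from time $s$ to time $t$. For $s>T_0$, the ball of radius $c\|\theta_s\|$ around $\theta_s$ lies in the cone. Its image under $A_{s,t}$ lies in the cone and is symmetric about $\theta_t$. So every point of the image has $|a|\le2|a_t|$, and hence norm at most $4\|\theta_t\|$. This shows that $\|A_{s,t}\|\le C\|\theta_t\|/\|\theta_s\|$. The bound extends to $s\le T_0$ after enlarging $C$.

As long as $\|\theta_{l,s}(\chi)\|\le2\|\theta_{l,s}\|$ for all $l$, we have $|g-1/2|\le CR_s^2$. Step $s$ then introduces an error of norm at most $CR_s^2\|\theta_s\|$, which is propagated by $A_{s+1,t}$. By (5), $\sum_{s<t}R_s^2\le CR_t^2$. So (7) follows by induction when $r$ is small, and $\Theta_t(\chi)$ is holomorphic in $\chi$.

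Fix $r$ so small that $CR_t^2<R_t$ in (7). By (6), the frozen slopes are then the true slopes for real $\chi\in[0,2]$. After decreasing $r$ further if needed, the SGD iterates have the following properties:

- They have norm at most $1/2$ up to time $t_*$, and so $g_t\ge1/4$.
- For $T_0<t\le t_*$, each neuron lies in the same cone as its linearized copy, with $u$ at distance at least $\mu/2$ from the boundary.
- At time $t_*$, the neuron $j$ with the largest $|a_j|$ has $|a_j|\ge r/(4\sqrt k)$.

This choice of $r$ depends on $\delta$ but not on $\varepsilon$ or $T$. By Lemma 4.1, at time $t_*$ any two neurons in the same cone are at Hilbert distance at most $Ce^{-\mu(t_*-T_1)/2}$. This tends to $0$ in probability as $\beta\to0$.

**The next $T$ steps.** Prescribe the examples and slopes of these steps in any of the finitely many possible ways. For a neuron $l$, an example $i$ and a time $t\in[t_*,t_*+T]$, let
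$$Z(\chi)=w_{l,t}(\chi)\cdot z_i\,/\,\|\theta_{l,t_*}\| .$$
Then $Z(\chi)=F\big(\chi,\Theta_{t_*}(\chi),\theta_{l,t_*}(\chi)/\|\theta_{l,t_*}\|\big)$, where $F$ comes from a fixed finite list of real-analytic functions. The value $Z(0)$ is the value of a test, so $|Z(0)|\ge\kappa$ by Lemma D.5.

We claim that the measure of $\{\chi\in[1,2]:|Z(\chi)|\le\kappa'\}$ tends to $0$ with $\kappa'$, uniformly over all these functions and over $\beta$. Suppose not, and take a sequence of counterexamples with $\kappa'\to0$ and a common $F$. By (7), the arguments of $F$ are holomorphic and uniformly bounded on $|\chi|<3$, and they are real for real $\chi$. By Montel's theorem, a subsequence of the functions $Z$ converges uniformly on $[0,2]$ to a real-analytic function. This limit is nonzero at $0$ and vanishes on a set of positive measure, which is impossible.

Since $\chi$ is independent of the linearized process, the claim has the following consequence. Except with probability $\delta$, all the values $|u_{l,t}\cdot x_i|$ in the window exceed a positive constant that does not depend on $\beta$. For small $\beta$, the distances within each cone at time $t_*$ are below this constant. By induction, neurons in the same cone then use the same slopes throughout the window, and their Hilbert distances do not increase.

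By Lemma D.4 and (7), with probability tending to $1$, each neuron in the cone opposite to neuron $j$ has $|a_l|\le Ce^{-M}|a_j|$ at time $t_*$. This ratio grows by at most $e^{4\eta T}$ during the window. Take $M$ large and then $\beta$ small. Lemma 5.1 gives condition 2 of Definition 6.1, and Theorem 4.2 gives condition 3. The total failure probability is at most a fixed multiple of $\delta$. ∎

## E. Proof of Theorem 6.2

Here $c,C>0$ depend only on $\alpha$, and "poly" means a polynomial as in the theorem. We discard neurons that are zero. Sections E.1, E.3 and E.4 concern the linearized process.

### E.1 Entering the Cones

We show that every neuron lies in $\pm K$ at time $T_0=\lceil20/(\alpha\gamma^2\eta)\rceil$. We use the quantity $Q=a^2-\|w\|^2$, which gradient flow conserves (Du et al., 2018). Given the vectors $\xi_t$, the update is linear, so we may assume that $a_0=1$. Let $Z_t=\sum_{s<t}a_s\|\xi_s\|$.

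We claim that $a_t>0$ and $Q_t\in[1/2,1]$ up to the first time at which $Z_t\ge5/\gamma$. While this holds,
$$a_t\le1+\|w_t\|\le3/2+Z_t,\qquad Q_{t+1}-Q_t=(\xi_t\cdot w_t)^2-a_t^2\|\xi_t\|^2\in[-a_t^2\|\xi_t\|^2,0].$$
Each increment of $Z$ is at most $6\eta/\gamma$, and $Z$ stays below $6/\gamma$. So $Q$ decreases by at most $36\eta/\gamma^2\le1/4$ from $Q_0\ge3/4$. Also $a_{t+1}\ge(1-\eta)a_t>0$. The claim follows by induction.

Each increment of $Z$ is at least $\alpha\gamma\eta/4$, so $Z$ reaches $5/\gamma$ within $T_0$ steps. At that time $\|u\|<1$ and $w\cdot w^*\ge\gamma Z-1/2>\gamma a/2$. Thus $u\in U$.

### E.2 Close Neurons Stay Close

Every one-dimensional marginal of $\zeta$ has density at most $\sqrt d/\tau$. Hence, for $u\in U$ and conditionally on the index of the sample,
$$\Pr[\,|u\cdot x|\le s\,]\le\Lambda s,\qquad\Lambda=4\sqrt d/(\gamma\tau). \tag{8}$$
Two neurons in the same cone can use different slopes only if $|u\cdot x|\le\|u-u'\|\le\rho(u,u')$. Suppose that their Hilbert distance is at most $\Delta$ at a stopping time. Lemma 4.1 and (8) give two bounds:

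- Under SGD, their slopes differ during the next $T$ steps with probability at most $\Lambda T\Delta$.
- In the linearized process, their slopes ever differ with probability at most $\Lambda\Delta\sum_{t\ge0}e^{-\mu t}\le2\Lambda\Delta/\mu$.

### E.3 A Fair Coin in Every Block

Let $m=11$ and $\mathsf S_h(\theta,\theta')=(\theta,e^h\theta')$.

**Lemma E.1.** *Let $0<\Delta\le1/(100\Lambda)$. There is $h>0$, with $1/h$ polynomial in $d,1/\gamma,1/\eta,1/\tau,1/\Delta$, such that the following holds. Let $\theta,\theta'\in\pm K$ lie in opposite cones or satisfy $\|u-u'\|\ge\Delta$. Then the law of the pair after $m$ steps dominates $\frac14(\nu+\mathsf S_h\nu)$ for some probability measure $\nu$.*

*Proof.* Normalize $|a|=|a'|=1$, and condition on the indices of the $m$ samples. Let $z_l$ be $\eta yx/2$ for the $l$-th sample. Then $z=(z_1,\dots,z_m)$ is uniform on a product $\mathcal B$ of balls of radius $\eta\tau/2$. For a sequence of slopes $s=(s_l,s'_l)_{l\le m}$, define the polynomial map
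$$\Phi_s(z)=\big(A(s_mz_m)\cdots A(s_1z_1)\theta,\ \ A(s'_mz_m)\cdots A(s'_1z_1)\theta'\big).$$
On the product of unit balls, this map and its first two derivatives have norm at most $C$.

**Step 1: if $u\ne u'$ or $s_1\ne s_1'$, then $D\Phi_s$ is surjective at some point.** By linearity we may take $a=a'=1$. If $u\ne u'$, set $z_1=0$. Otherwise take $z_1$ nonzero and orthogonal to $u$. In both cases $a=a'=1$ and $u\ne u'$ after the first step.

The ratio $s_l'/s_l$ takes at most three values, so four of the other ten steps share a ratio $\omega$. Set $z_l=0$ in the remaining six, and number these four steps $1,\dots,4$. Choose them so that they apply $A(c_le)$ to $\theta$ and $A(\omega c_le)$ to $\theta'$, for a unit vector $e$. We use the coordinates (4), and we vary the numbers $c_l$ and add to $c_le$ vectors $h_l\perp e$.

*Case $\omega\ne1$.* Choose $e$ so that $\theta^\pm$ and $\theta'^\pm$ are nonzero, and choose distinct $c_l\in(0,\alpha)$. Varying the $c_l$ does not move $w_\perp$ or $w'_\perp$. The derivatives of the final $\log|\theta^\pm|$ and $\log|\theta'^\pm|$ form the Cauchy matrix $1/(c_l-p)$ with $p\in\{\pm1,\pm1/\omega\}$, which is invertible.

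The vectors $h_l$ move $(w_\perp,w_\perp')$ by $(\sum a_{l-1}h_l,\ \omega\sum a'_{l-1}h_l)$. This map is onto unless the sequences $(a_l)$ and $(a_l')$ are proportional. They both start at $1$, and $a_1=a_1'$ forces $u\cdot e=\omega u'\cdot e$. In that case $a_2-a_2'=(1-\omega^2)c_1c_2\ne0$. So the differential is surjective.

*Case $\omega=1$.* The same matrices act on both neurons, so we may replace $\theta,\theta'$ by any basis of their span. Choose $e$ with $(u-u')\cdot e\ne0$, such that neither $e$ nor $-e$ lies on the line through $u$ and $u'$. In the coordinates (4), the span then has a basis $\theta=(1,0,p)$, $\theta'=(0,1,p')$ with $p,p'\ne0$.

Let $P_l^\pm=\prod_{i\le l}(1\pm c_i)$. Varying the $c_l$ moves only $\theta^+=P_4^+$ and $\theta'^-=P_4^-$, and it moves them independently if $c_1\ne c_2$. The vectors $h_l$ move the other coordinates $w_\perp,w'_\perp,\theta^-,\theta'^+$ by
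$$\tfrac12\sum P^+_{l-1}h_l,\qquad\tfrac12\sum P^-_{l-1}h_l,\qquad P_4^-\,p\cdot\sum h_l/P_l^-,\qquad P_4^+\,p'\cdot\sum h_l/P_l^+ .$$
When all $c_l=1/2$, the four coefficient sequences are geometric with the distinct ratios $\frac32,\frac12,2,\frac23$. They are therefore linearly independent, and they remain so after a small change that makes $c_1\ne c_2$. The differential is again surjective.

**Step 2: the differential is usually well conditioned.** Call $s$ *relevant* if $s_1\ne s_1'$ or $\|u-u'\|\ge\Delta$. The realized slopes are relevant with probability at least $0.99$. Indeed, if $\|u-u'\|<\Delta$, then the cones are opposite, so $s_1=s_1'$ implies $|u\cdot x|\le\Delta$ and (8) applies.

Let $d_0=\min\{d,m+3\}$. In dimension $d_0$, define $p_s(u,u',z)=\det(D\Phi_sD\Phi_s^\top)$. This polynomial is invariant under the orthogonal group. It is therefore a polynomial in the inner products of $u,u',z_1,\dots,z_m$ (Weyl, 1939). That expression defines $p_s$ in dimension $d$, with degree at most $C$.

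If $d>d_0$, these $m+2$ vectors lie in a subspace $E$ of dimension $m+2$. The differential is the direct sum of its part within $E$ and one copy of a fixed $2\times m$ matrix for each direction orthogonal to $E$. The columns of this matrix are $(s_la_{l-1},s_l'a'_{l-1})$. The smallest singular value is thus the same as in dimension $d_0$. In every dimension we obtain $\sigma_{\min}(D\Phi_s)^2\ge c\,p_s$ on the product of unit balls.

In dimension $d_0$, the sum of the squared coefficients of $z\mapsto p_s$ is a polynomial in $(u,u')$. By Step 1, it vanishes only if $u=u'$ and $s_1=s_1'$. Apply the Łojasiewicz inequality on $\|u\|,\|u'\|\le2$. For relevant $s$, it shows that the supremum of $p_s$ over the product of unit balls is at least $c\Delta^C$. By rotation invariance this also holds in dimension $d$.

The Remez inequality on the segment from the center of $\mathcal B$ to a maximizer gives $\sup_{\mathcal B}p_s\ge c(\eta\tau\Delta)^C$. We apply it once more on $\mathcal B$ and take a union bound over the $4^m$ sequences $s$. Together with (8), this yields a number $\kappa$, with $1/\kappa$ polynomial, and a set $\mathcal G\subset\mathcal B$ of probability at least $0.9$ on which:

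- $z$ is at distance at least $\kappa$ from the boundary of $\mathcal B$;
- all the numbers $|w_{l-1}\cdot z_l|$ and $|w'_{l-1}\cdot z_l|$ are at least $\kappa$;
- $\sigma_{\min}(D\Phi_s)\ge\kappa$ for the realized slopes $s$.

**Step 3: rescaling one neuron.** Let $\Phi(z)=(\theta_m,\theta_m')$ be the realized outcome. Consider the open set on which no $w_{l-1}\cdot z_l$ or $w'_{l-1}\cdot z_l$ vanishes and $D\Phi$ is surjective. On this set define the smooth vector field
$$V=D\Phi^\top(D\Phi\,D\Phi^\top)^{-1}(0,\theta'_m).$$
The $c\kappa$-neighborhood of $\mathcal G$ lies in this set and in $\mathcal B$. On that neighborhood $\|V\|$ and $\|DV\|$ are at most $C\kappa^{-4}$.

Let $\Psi$ be the flow of $V$ for time $h=c\kappa^5/d$. It maps $\mathcal G$ injectively into $\mathcal B$, with Jacobian at least $0.9$. Since $D\Phi\,V=(0,\theta_m')$, we have $\Phi\circ\Psi=\mathsf S_h\circ\Phi$.

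Let $\nu$ be the law of $\Phi(z)$ for $z$ uniform on $\mathcal G$. The law of the outcome dominates both $0.9\,\nu$ and $0.81\,\mathsf S_h\nu$, so it dominates their average. Averaging over the indices of the samples completes the proof. ∎

### E.4 Two Neurons Merge or Separate in Size

Fix $r>0$, and let $t_j$ be the first time at which $|a_j|\ge r$.

**Lemma E.2.** *For every $M\ge1$ there is $H\le\mathrm{poly}\cdot M^2$ such that the following holds if $\|\Theta_0\|\le re^{-(T_0+1+12H)}$. For each pair $j\ne l$, with probability at least $1-\delta/(4k^2)$, at time $t_j$ either $\big|\log|a_l/a_j|\big|>M$, or the two neurons lie in the same cone and $\rho(u_j,u_l)\le e^{-M}$.*

*Proof.* Run $H$ blocks of $m$ steps, starting at time $T_0+1$. The bound on $\|\Theta_0\|$ ensures that $t_j$ comes at least $H$ steps after the last block. Let $\Delta_1=\mu\delta/(32\Lambda k^2)$. Call the pair *close* if the neurons lie in the same cone at Hilbert distance at most $\Delta_1$.

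Suppose that the pair is close at the start of some block, and consider the first such time. By Section E.2, except with probability $\delta/(16k^2)$, the slopes agree from then on. The distance at time $t_j$ is then at most $e^{-\mu H}$, which is at most $e^{-M}$ when $H\ge M/\mu$.

If the pair is not close at the start of a block, then Lemma E.1 applies with $\Delta=\mu\Delta_1/2$. We can therefore generate the outcome of that block as follows. With probability $1/2$, draw it from $\nu$ and toss a fair coin to decide whether to multiply neuron $l$ by $e^h$. Otherwise, draw it from the remaining part of its law.

These laws are defined for normalized neurons and extended by scaling. So the coins affect neither neuron $j$, nor $u_l$, nor any later choice. Given everything except the coins, both $t_j$ and $a_j(t_j)$ are determined. Moreover, $\log|a_l(t_j)|$ is a constant plus $h$ times the number of heads.

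The probability that the pair is not close at any block start, and yet fewer than $H/4$ coins are tossed, is at most $e^{-H/8}$. With at least $H/4$ coins, each possible number of heads has probability at most $2/\sqrt H$. The total failure probability is thus at most
$$\frac{\delta}{16k^2}+e^{-H/8}+\Big(\frac{2M}h+1\Big)\frac2{\sqrt H}.$$
This is at most $\delta/(4k^2)$ for a suitable $H\le\mathrm{poly}\cdot M^2$. ∎

### E.5 From the Linearized Process to SGD

Slopes do not change when $x$ is multiplied by a positive number. So an SGD step on $(x,y)$ is exactly a linearized step on $(\psi(x),y)$, where $\psi(x)=2g(yN_\Theta(x))\,x$.

Let $X=\|\Theta\|^2<\tau$. On the unit ball, $\psi(x)-x$ is bounded by $X$ and is $X$-Lipschitz. The image under $\psi$ of a ball of radius $\tau$ therefore contains the concentric ball of radius $\tau-X$. On that smaller ball, the density of $\psi(x)$ is at least $(1+X)^{-d}$ times the density of $x$. Hence the one-step laws of the two processes differ in total variation by at most $2dX/\tau$.

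In the linearized process, let $t_*=\min_jt_j$, and assume the bound on $\|\Theta_0\|$ from Lemma E.2. On $\pm K$ we have $\|\theta\|^2\le12b^2/\gamma^2$. The quantity $b$ grows by at least $e^\mu$ per step, and $b^2\le2r^2$ before $t_*$. Including the first $T_0$ steps, we get
$$\sum_{t<t_*}\|\Theta_t\|^2\le\frac{25kr^2}{\gamma^2\mu},\qquad\max_{t\le t_*}\|\Theta_t\|^2\le4kr^2 .$$
Choose $r^2=\gamma^2\mu\tau\delta/(200kd)$. The two processes can then be coupled so that they coincide up to time $t_*$, except with probability $\delta/4$. This gives condition 1 of Definition 6.1. The growth of $b$ for the initially largest neuron gives $t_*\le\mathrm{poly}\cdot\log(1/\|\Theta_0\|)$.

Let $j$ maximize $|a_j|$ at time $t_*$, so that $t_j=t_*$. Apply Lemma E.2 to all pairs. Except with probability $\delta/4$, every other neuron either has $|a_l|\le e^{-M}|a_j|$, or lies in the same cone as neuron $j$ at Hilbert distance at most $e^{-M}$.

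We now continue with SGD for $T$ steps. By Theorem 4.2, $\sum g_t\le G$ for some deterministic $G\le\mathrm{poly}\cdot\log T$. By Lemma 4.1, the ratios $|a_l/a_j|$ grow by at most $e^{4\eta G}$. By Section E.2, the neurons close to $j$ keep using its slopes, except with probability $k\Lambda Te^{-M}$. Take
$$M=4\eta G+\log\frac{6k}{\gamma\varepsilon}+\log\frac{4k\Lambda T}\delta\le\mathrm{poly}\cdot\log(T/\varepsilon).$$
Lemma 5.1 now gives condition 2, and Theorem 4.2 gives condition 3, each except with probability $\delta/4$. Finally, the bound on $\|\Theta_0\|$ required by Lemma E.2 holds when $\log(1/\|\Theta_0\|)\ge\mathrm{poly}\cdot\log^2(T/\varepsilon)$. ∎

## F. Proof of Theorem 6.3

In both proofs above, $t_*$ is a stopping time and $j$ is determined at time $t_*$. At that time neuron $j$ lies in $\pm K$, and $|a_j|$ is bounded below independently of $T$, $\varepsilon$ and the initialization scale. For Theorem 6.1 we argue under the initialization law of Section D.3, and transfer the result by absolute continuity as before.

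Drop the index $j$ and put $v=\varsigma w$. Then $\hat v=\hat u$, and each step adds $|a|\xi$ to $v$. Let $v^\circ=\hat v^\varsigma$ and $\gamma^\circ=1/\|v^\varsigma\|$. Since $w^*/(\alpha\gamma)$ is feasible for (3), we have $\gamma^\circ\ge\alpha\gamma$.

For a sample on which the neuron has slope $s$, let $\nu=s\,y\,\hat v\cdot x$. If $\nu>0$, then $s=1$ for $y=\varsigma$ and $s=\alpha$ for $y=-\varsigma$. The definition (3) therefore gives three facts:

- Some possible sample has $\nu\le\gamma^\circ$.
- Every sample with $\nu>0$ has $s\,y\,v^\circ\cdot x\ge\gamma^\circ$.
- Every sample has $s\,y\,v^\circ\cdot x\ge\alpha\gamma^\circ$.

Fix $0<\kappa\le\alpha\gamma^\circ$ and let $\varepsilon\le\kappa/4$. Consider the steps from $t_*$ until the network first fails to be $\varepsilon$-collapsed onto $j$. At these steps $|yN_\Theta(x)-B\nu|\le\kappa B/4$ and $B\ge b^2/2$.

Put $m_t=\eta g_t|a_t|$. Since $b_{t+1}-b_t\ge\alpha\gamma m_t$ and $b_{t+1}\le2b_t$, we have
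$$\sum_{t_*\le s<t}m_s\le\frac{\|v_t\|}{\alpha\gamma},\qquad\sum_{t\ge t_*}m_te^{-\kappa b_t^2/8}\le\frac1{\alpha\gamma}\int_0^\infty e^{-\kappa b^2/32}\,db=:C_\kappa . \tag{9}$$

We track $E_t=\|v_t\|-v^\circ\cdot v_t$. Since $\|v\|\ge\gamma|a|/2$, a step increases $\|v\|$ by at most $m_t(\nu+\eta g_t/\gamma)$. There are three cases.

*Case $\nu\le\alpha\gamma^\circ/2$.* The term $v^\circ\cdot v$ grows by at least $\alpha\gamma^\circ m_t$. Since $\eta/\gamma\le\alpha\gamma^\circ/2$, the quantity $E$ does not increase.

*Case $\alpha\gamma^\circ/2<\nu\le\gamma^\circ+\kappa$.* Here $g_t\le e^{-\kappa B/4}$, and $v^\circ\cdot v$ grows by at least $\gamma^\circ m_t$. So $E$ increases by at most $m_t(\kappa+e^{-\kappa b_t^2/8})$.

*Case $\nu>\gamma^\circ+\kappa$.* Now $E$ increases by at most $2m_t$, and $g_t\le e^{-B(\gamma^\circ+3\kappa/4)}$. On the other hand, $\nu$ is $1$-Lipschitz in $x$. So a sample has $\nu\le\gamma^\circ+\kappa/4$ with probability at least some $p=p(\kappa,n,d,\tau)>0$. The conditional expectation of $g_t$ given the past is therefore at least $\frac p2e^{-B(\gamma^\circ+\kappa/2)}$. Hence
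$$\mathbb E\big[m_t\mathbf 1\{\nu>\gamma^\circ+\kappa\}\mid\text{past}\big]\le\frac2p\,e^{-\kappa b_t^2/8}\,\mathbb E[m_t\mid\text{past}].$$
By (9), the total increase of $E$ from this case has expectation at most $4C_\kappa/p$.

By Markov's inequality, with probability at least $1-\delta$, at all the times considered,
$$1-v^\circ\cdot\hat v_t\le\frac\kappa{\alpha\gamma}+\frac{1+C_\kappa+4C_\kappa/(p\delta)}{\|v_t\|}. \tag{10}$$

It remains to see that small loss forces $\|v_t\|$ to be large. Let $G_t=\sum_{t_*\le s<t}g_s$. Then
$$L(\Theta_t)\ge\ell(\|\Theta_t\|^2),\qquad\|\Theta_t\|\le e^{\eta G_t},\qquad\|v_t\|\ge b_{t_*}e^{\alpha\gamma^2\eta G_t/2}.$$
Choose $\kappa$ small and then $\varepsilon_0\le\kappa/4$ small. For $L(\Theta_t)\le\varepsilon_0$, the right side of (10) is then at most $\varepsilon_1^2/2$, and so $\|\hat v_t-v^\circ\|\le\varepsilon_1$. ∎
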